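\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{\bf Quantile Temporal-Difference Learning\\ Attains the Minimax Rate for Arbitrary Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Quantile temporal-difference learning (QTD) is the update rule behind several widely used distributional reinforcement learning agents. However, its known convergence rates require densities, which excludes the deterministic and discrete rewards of most benchmarks. In this paper, we determine its rate without any regularity assumption. We show that the unmodified update, run for $T$ iterations with step sizes $\alpha_t=T^{-t/T}$, learns the return distribution of every bounded-reward process to $1$-Wasserstein error $\tO(H^2/\sqrt T+H^2/m)$. Here, $H$ is the effective horizon and $m$ is the number of quantiles. The rate in $T$ is minimax optimal. With experience replay, the sample complexity is $\tO(H^3/\varepsilon^2)$ per state, which is also optimal in $H$. Knowledge of $T$ is necessary: for step sizes chosen without it, the best worst-case exponent is exactly $1/3$. Under a quantile margin, which holds for almost every process with deterministic rewards, QTD reaches its fixed point exponentially fast.
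\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually judges a policy by its expected return. Distributional RL learns the whole law of the return \cite{BDM}, from which one can read off tail probabilities and other measures of risk. A convenient way to store this law is through finitely many of its quantiles.

\emph{Quantile temporal-difference learning} (QTD) learns these quantiles from single transitions. Each estimate moves up or down according to the fraction of bootstrapped targets that fall below it. This rule is the basis of QR-DQN and IQN \cite{QR,IQN}. Rowland et al.\ \cite{R24a} proved that tabular QTD converges almost surely for general reward laws, without giving a rate.

Rates were obtained in 2026 for rewards with positive continuous densities \cite{CLPZa,CLPZb}, with constants that depend on those densities. These results do not cover a gridworld that pays $0$ or $1$. Even with densities, a nonincreasing step-size sequence shared by all quantiles cannot attain the rate $T^{-1/2}$ at all times, uniformly in the number of quantiles \cite{CLPZb}. Categorical temporal-difference learning, by contrast, attains it for all bounded rewards \cite{PZZ}. To our knowledge, the following problem has remained open: \emph{how fast does QTD learn the return distribution when the rewards are arbitrary?}

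The difficulty is that a quantile can jump under an arbitrarily small perturbation, so the drift of QTD toward its fixed point can be arbitrarily weak. Alipour-Vaezi, Zhong, Tsui and Khodadadian \cite{AZTK} meet the same difficulty in episodic regret minimization. They write the quantile backup through a \emph{continuation--mixture} and assume a \emph{margin} at the relevant level. We carry this idea to QTD and show that the margin can be constructed in the proof, so that it need not be assumed. We (i) compare each estimate with a true quantile at a slightly higher level, which creates a margin, and (ii) measure levels on an exponential scale, on which the continuation--mixture identity becomes an exact moment generating function bound. The second step pays for the variance of the targets once over the whole horizon, instead of once per backup.

\paragraph{Contributions.}
\begin{enumerate}
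\item \textbf{A distribution-free optimal rate.} One step-size schedule, which depends only on $T$, attains the rate $T^{-1/2}$ for all bounded rewards, from a generative model or a single trajectory (Theorem~\ref{thm:main}, Corollary~\ref{cor:W}). The underlying quantile guarantee extends to rewards with only a finite mean (Corollary~\ref{cor:heavy}).
\item \textbf{Minimax sample complexity.} With replay, QTD matches the lower bound $H^3/\varepsilon^2$ up to logarithms (Theorem~\ref{thm:replay}).
\item \textbf{The anytime rate.} If the step sizes may not depend on $T$, the optimal exponent is $1/3$ (Theorem~\ref{thm:anytime}).
\item \textbf{Convergence to the fixed point.} Convergence is exponential under a margin. Under the density conditions of \cite{CLPZb}, shared step sizes attain $T^{-1/2}$ in $W_1$, uniformly over large $m$, once $T$ is known (Theorem~\ref{thm:fixed}).
\end{enumerate}

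\section{Related Work}

\subsection{Distributional and Quantile RL}
Estimating return distributions to $W_1$ error $\varepsilon$ requires $\widetilde\Omega(H^3/\varepsilon^2)$ samples per state, because estimating their means already does \cite{AMK,ZPLYZ}. This bound is attained by model-based \cite{R24b} and temporal-difference \cite{PZZ} methods with categorical representations, whose updates are linear. For quantile representations, the statistical theory assumes densities. It covers model-based estimation \cite{CPZ,CZ} and the last iterate of QTD \cite{CLPZa,CLPZb}. A further analysis of QTD by Wang, which we know through the account in \cite[Section 1.2]{CLPZb}, gives $W_1$ guarantees in which $m$ is chosen according to the behavior of the return densities near their endpoints. In quantile-optimal control, Hau et al.\ \cite{Hau} bracket the value function by rounding the quantile level at every backup. Our shift of levels is related to that device.

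\subsection{Step-Size Schedules and Stochastic Approximation}
Geometric and exponential step sizes are well studied in stochastic optimization \cite{GKKN,LZO}, and they give linear convergence on sharp objectives \cite{DDC}. Knowing the stopping time also helps there, although for Lipschitz convex problems the gain is only logarithmic \cite{JNN,KS}. These results concern a fixed objective, whereas the targets of QTD move with the iterate. Trapping an iterate in shrinking boxes, phase by phase, is the classical approach to Q-learning \cite{Tsi,EM}. For QTD, \cite{CLPZa} uses the monotonicity of distribution functions, and \cite{CLPZb} follows single coordinates over time intervals and uses comparison arrays. We use these ideas as well. In those two papers the restoring drift comes from a density, while here it comes from the shift of levels.

\section{Preliminaries}
We consider a Markov reward process $\mathcal M=(\mathcal S,\mathcal P,\gamma)$, such as a Markov decision process under a fixed policy. There are $S=|\mathcal S|<\infty$ states, $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. At state $s$, the reward and next state $(R,X)$ have an arbitrary joint law $\mathcal P(\cdot\mid s)$, with expectation $\E_s$. Except in Corollary~\ref{cor:heavy}, we assume $|R|\le1$.

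Let $\nu_s$ be the law of the return $G=\sum_{k\ge0}\gamma^kR_k$ from $s$, and let $F_s$ be its distribution function (CDF). For every real $w$, define
\[
Q_s(w)=\inf\{x\in\mathbb R:F_s(x)\ge w\}.
\]
Thus $Q_s(w)=-\infty$ for $w\le0$, $Q_s(w)=+\infty$ for $w>1$, and $Q_s(w)\le x$ if and only if $w\le F_s(x)$.

Fix $m\ge1$, and set $\tau_i=(2i-1)/(2m)$ and $\sigma_i=\sqrt{\tau_i(1-\tau_i)}$ for $i\in[m]$. An array $\theta\in\mathbb R^{\mathcal S\times[m]}$ represents the laws $\nu_s^\theta=\frac1m\sum_i\delta_{\theta(s,i)}$. The goal is to make
\[
\Err_p(\theta)=\max_sW_p(\nu_s^\theta,\nu_s)
\]
small, where $W_p$ is the $p$-Wasserstein distance. Throughout, $C$ denotes a universal constant, and $\tO$ hides logarithmic factors.

Data are adapted to a filtration $(\mathcal F_t)$. At time $t$, an $\mathcal F_t$-measurable set of states $U_t$ is selected. For each $s\in U_t$, the learner sees an $\mathcal F_{t+1}$-measurable pair $(R_t^s,X_t^s)$ whose law given $\mathcal F_t$ is $\mathcal P(\cdot\mid s)$. \emph{Synchronous} sampling means $U_t=\mathcal S$. Along a \emph{single trajectory}, $U_t$ contains only the current state.

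\section{Discounted QTD with Exponential Step Sizes}

We first define the random variable whose quantiles QTD tracks. It is the discounted, $m$-point version of \cite[Definition 1]{AZTK}.

\begin{definition}[Continuation--mixture]
For an array $\theta$, let $Z_s(\theta)=R+\gamma\theta(X,J)$, where $(R,X)\sim\mathcal P(\cdot\mid s)$ and $J$ is independent and uniform on $[m]$.
\end{definition}

If $\theta(X,J)$ is replaced by the true quantile $Q_X(U)$, with $U$ uniform on $(0,1)$, the mixture has law $\nu_s$. In terms of CDFs, this is the identity \cite{Sobel}
\begin{equation}\label{eq:mix}
F_s(x)=\E_s\,F_X\Big(\frac{x-R}{\gamma}\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{QTD \cite{QR,R24a}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} number of quantiles $m$, step sizes $\alpha_0,\dots,\alpha_{T-1}$
\State \textbf{Initialize:} any $\theta_0\in[-H,H]^{\mathcal S\times[m]}$
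\For{$t=0,\dots,T-1$}
\State \textit{Observe} $(R_t^s,X_t^s)$ for each $s\in U_t$
\State \textit{Compare:} set $\xi_t(s,i)=0$ for $s\notin U_t$, and otherwise
\[
\xi_t(s,i)=\tau_i-\frac1m\sum_{j=1}^m\ind\{R_t^s+\gamma\theta_t(X_t^s,j)<\theta_t(s,i)\}
\]
\State \textit{Update:} $\theta_{t+1}=\theta_t+\alpha_t\xi_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Line 5 of Algorithm~\ref{alg} compares the level $\tau_i$ with the rank of the current estimate among the sampled targets. Line 6 moves the estimate by the difference. There is no sorting, projection, smoothing or averaging. We use the schedule
\begin{equation}\label{eq:steps}
\alpha_t=e^{-Lt/T},\qquad L\ge1,\quad T\ge3 .
\end{equation}
The default choice $L=\log T$ gives $\alpha_t=T^{-t/T}$.

The following quantities appear only in the analysis. For $\delta\in(0,1)$, let
\[
\ell=\log\frac{2ST^3}{\delta},\qquad K=\lceil2HL\rceil .
\]
Divide time into the $K$ phases $[kT/K,(k+1)T/K)$. Let $n$ be the smallest number of updates that any state receives in any phase, and let $\zeta=K\ell/n$.

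\begin{theorem}[Distribution-free quantile guarantee]\label{thm:main}
Run QTD with the step sizes \eqref{eq:steps}. With probability at least $1-\delta$, for all $s$ and $i$,
\begin{equation}\label{eq:main}
Q_s(\tau_i-\epsilon_i)-\Delta\ \le\ \theta_T(s,i)\ \le\ Q_s(\tau_i+\epsilon_i)+\Delta,
\end{equation}
where
\[
\epsilon_i=8\sigma_i\sqrt\zeta+18\zeta+\frac Km,\qquad \Delta=2H\sqrt{\ell T}\,e^{-L}.
\]
\end{theorem}

The first two terms of $\epsilon_i$ have the form of Bernstein's inequality. Up to the resolution term $K/m$ and the slack $\Delta$, the estimates are as accurate as sample quantiles of about $1/\zeta$ independent returns.

\begin{corollary}[Wasserstein error]\label{cor:W}
Let $\alpha_t=T^{-t/T}$. Under synchronous sampling, with probability at least $1-\delta$, for all $1\le p<\infty$,
\[
\Err_p(\theta_T)\le CH\Big(K\sqrt{\frac\ell T}+\frac Km\Big)^{1/p}.
\]
Now consider a single trajectory of an ergodic chain with mixing time $t_{\rm mix}$ and smallest stationary probability $\mu_{\min}$. If $T\ge CK\ell\,t_{\rm mix}/\mu_{\min}$, then the same bound holds with $\ell/T$ replaced by $\ell/(\mu_{\min}T)$, with probability at least $1-2\delta$.
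\end{corollary}

No estimator has a better exponent than $1/(2p)$. Indeed, a one-time Bernoulli reward with mean $\frac12\pm c/\sqrt T$ gives two laws at $W_p$ distance $(2c/\sqrt T)^{1/p}$, and for small $c$ they cannot be distinguished reliably from $T$ samples.

\begin{corollary}[Unbounded rewards]\label{cor:heavy}
Assume only that $\E_s|R|\le1$ for all $s$. Let $B=ST/\delta$ and $L=\log(BT)$, and use the step sizes $Be^{-Lt/T}$. With probability at least $1-2\delta$, Inequality~\eqref{eq:main} holds with $\epsilon_i+2\zeta$ in place of $\epsilon_i$ and $4H\sqrt{\ell/T}$ in place of $\Delta$.
\end{corollary}

For $W_1$ error $\varepsilon$, Corollary~\ref{cor:W} needs $\tO(H^4/\varepsilon^2)$ iterations. If transitions are reused, as they are in QR-DQN, fewer samples suffice.

\begin{theorem}[Minimax sample complexity with replay]\label{thm:replay}
Store $N\le T$ independent transitions from each state. Run synchronous QTD with $\alpha_t=T^{-t/T}$, drawing each transition uniformly from those stored for its state. With probability at least $1-2\delta$,
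\[
\Err_1(\theta_T)\le CH\Big(\sqrt{\frac{K\ell}N}+K\sqrt{\frac\ell T}+\frac Km\Big).
\]
Hence any error $\varepsilon\in(0,H)$ is reached with $N=\tO(H^3/\varepsilon^2)$, $T=\tO(H^4/\varepsilon^2)$ and $m=\tO(H^2/\varepsilon)$.
\end{theorem}

The schedule \eqref{eq:steps} depends on $T$. The next result shows that this cannot be avoided.

\begin{theorem}[The anytime exponent is $1/3$]\label{thm:anytime}
Consider synchronous QTD with any fixed $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $(\alpha_t)_{t\ge0}$ be any deterministic nonnegative sequence, and let $\theta_0=0$. For infinitely many $T$,
\[
\inf_{m\ge1}\ \max_{T\le t\le2T}\ \sup_{\mathcal M:\,S=2}\ \E\,\Err_1(\theta_t)\ \ge\ \frac{T^{-1/3}}{40}.
\]
\item[(b)] Let $\alpha_t=(t+1)^{-2/3}$. For each $T\ge3$, with $K=\lceil2H\log T\rceil$ and probability at least $1-\delta$,
\[
\Err_1(\theta_T)\le CH\big(K^2\ell\,T^{-1/3}+K/m\big).
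\]
\end{enumerate}
\end{theorem}

Finally, we turn to the fixed point of QTD, which is the natural target when $m$ is small relative to $\sqrt T$. The map sending $\theta$ to the left-continuous $\tau_i$-quantiles of $Z_s(\theta)$ is a $\gamma$-contraction in the maximum norm \cite{R24a}. Let $\theta^\star\in[-H,H]^{\mathcal S\times[m]}$ be its fixed point. Since $\theta^\star$ is discontinuous in $\mathcal M$, some condition is needed to estimate it. We consider two.

\begin{assumption}[Two-sided quantile margin]\label{ass:margin}
There is $\kappa>0$ such that, for all $s$ and $i$,
\[
\PP\big(Z_s(\theta^\star)<\theta^\star(s,i)\big)\le\tau_i-\kappa,\qquad
\PP\big(Z_s(\theta^\star)\le\theta^\star(s,i)\big)\ge\tau_i+\kappa .
\]
\end{assumption}

\begin{assumption}[Reward densities]\label{ass:dens}
Each $\mathcal P(\cdot\mid s)$ is a finite mixture of laws under which the next state is fixed and the reward has a density on $[0,1]$. Each of these densities is continuous on $[0,1]$ and positive on $(0,1)$. It is either bounded away from zero, or nondecreasing near $0$ and nonincreasing near $1$.
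\end{assumption}

Assumption~\ref{ass:dens} follows from Assumptions 1 and 2 of \cite{CLPZb}.

\begin{theorem}[Convergence to the fixed point]\label{thm:fixed}
Run synchronous QTD with the step sizes \eqref{eq:steps}.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:margin}, let $L=\kappa^2T/(60H\ell)$ and suppose $L\ge1$. With probability at least $1-\delta$,
\[
\|\theta_T-\theta^\star\|_\infty\le\frac{4H\ell}\kappa\exp\Big(-\frac{\kappa^2T}{60H\ell}\Big).
\]
\item[(b)] Under Assumption~\ref{ass:dens}, let $L=\log T$. There are constants $m_0$ and $C_{\mathcal M}$, depending only on $\mathcal M$, such that for every $m\ge m_0$, with probability at least $1-\delta$,
\[
\max_sW_1(\nu_s^{\theta_T},\nu_s^{\theta^\star})\le C_{\mathcal M}\sqrt{\frac{\ell\log^3T}{T}} .
\]
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}
We discuss the cost of the method, its relation to the known bounds, and the role of the assumptions.

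\subsection{Computational Aspects}
Algorithm~\ref{alg} stores $Sm$ numbers. Updating one state takes $\mathcal O(m\log m)$ operations if the targets are sorted before they are counted. The default schedule uses no information about $\gamma$, $m$, $\delta$ or the shape of the reward laws.

Multi-step targets are an alternative to replay. A $k$-step transition, with $k\le H$, is one transition of a process with the same returns, horizon $H_k=1/(1-\gamma^k)\le2H/k$, and rewards bounded by $H/H_k$. Multiply the step sizes by $H/H_k$ and apply Corollary~\ref{cor:W} to the rescaled process. The error is $\tO(HH_k(T^{-1/2}+m^{-1}))$, so $\tO(H^4/(k\varepsilon^2))$ single transitions per state suffice.

\subsection{Comparison with the Prior Work}
The closest results are those of Cheng, Li, Peng and Zhang. In \cite{CLPZa}, they bound $\|\theta_T-\theta^\star\|_\infty$ by $\tO(\sqrt{m/T})$ for Lipschitz reward densities, after a burn-in and with step sizes tuned to the model. In \cite{CLPZb}, they remove the factor $\sqrt m$ in $W_1$ by giving each quantile its own step size, again assuming densities. Corollary~\ref{cor:W} applies to the original algorithm and to all bounded rewards, and its constants are universal.

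Theorem 3.2 of \cite{CLPZb} shows that shared nonincreasing step sizes, chosen without knowledge of $T$, cannot estimate $\theta^\star$ at the rate $\tO(T^{-1/2})$ in $W_1$ uniformly in $m$. Theorem~\ref{thm:fixed}(b) shows that in the same setting this obstruction disappears when $T$ is known. Theorem~\ref{thm:anytime} gives the exact worst-case exponent when $T$ is unknown, and it allows nonmonotone schedules. We do not subsume that paper. Its upper bounds are anytime and give faster rates for $p>1$ when densities exist, and its lower bound lets the schedule depend on $m$ and on the model.

The statistical part of Theorem~\ref{thm:replay}, namely the accuracy of the empirical model, is essentially due to \cite{R24b}. We include a short proof for arbitrary joint laws of $(R,X)$. What is new is that QTD reaches this accuracy after a number of updates that is polynomial uniformly over all instances.

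\subsection{Assumption Discussion}
Assumption~\ref{ass:margin} is generic when the reward is a function of the transition $(s,s')$. In that case $Z_s(\theta^\star)$ has finite support, so the assumption fails only if some $\tau_i$ is a value of its CDF. This requires $\sum_{s'}P(s'\mid s)k_{s'}=i-\frac12$ for integers $0\le k_{s'}\le m$, where $P$ is the transition kernel. There are finitely many such equations, and none holds at a vertex of the simplex. The exceptional kernels therefore form a null set.

Our margin is stronger than the one in \cite{AZTK}, which asks only for a jump of size $\kappa$ at the quantile. A jump alone does not give stability. The Bernoulli laws with means $\frac12$ and $\frac12+\varepsilon$ are at $W_1$ distance $\varepsilon$, but their left-continuous medians are $0$ and $1$. For this reason we require the level to lie strictly inside the jump, and we do not use the sensitivity lemma of that paper.

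Two questions remain.
\begin{enumerate}
\item \emph{The horizon exponent without reuse.} For one-step QTD that uses each transition once, our results place the exponent of $H$ in the sample complexity between $3$ and $4$. We have not determined it.
\item \emph{Averaging.} Theorem~\ref{thm:anytime} concerns the last iterate. It does not decide whether averaging the iterates of a polynomial schedule gives a distribution-free $T^{-1/2}$ rate.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove upper bounds and obtain lower bounds by \emph{reflection}. Replacing $R$ by $-R$ and $\theta(s,i)$ by $-\theta(s,m+1-i)$ turns Algorithm~\ref{alg} into the same algorithm with $\le$ in place of $<$. Our upper bounds use only three facts: $|\xi_t|\le1$, the iterates lie in $[-2H,2H]$ (Lemma~\ref{lem:bounded}), and a target strictly below the estimate is counted. All three hold for both versions. Moreover, for $0<w<1$, the $(1-w)$-quantile of $-G$ is at most $-Q_s(w)$, because $\PP(G\ge Q_s(w))\ge1-w$.

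Steps 1--3 below hold for every deterministic nonincreasing sequence of step sizes in $(0,1]$. They use the following notion.

\begin{definition}[Ladder]
A \emph{ladder} consists of integers $0\le t_0<\dots<t_K\le T$ and numbers $\lambda\in(0,1]$, $\eta>0$ and $d_0,\dots,d_K$, with $d_0\ge3H$, such that for all $k<K$ and all $s$,
\begin{equation}\label{eq:ladder}
d_{k+1}\ge\gamma d_k+\frac{2\alpha_{t_k}\ell}{\lambda},
\qquad
\eta\sum_{t=t_k}^{t_{k+1}-1}\alpha_t\ind\{s\in U_t\}\ge(1-\gamma)d_k .
\end{equation}
\end{definition}

\begin{proof}
\emph{Step 1: an exponential scale for levels.} For $\lambda\in(0,1]$ and $q\ge0$, define
\[
\psi(q)=\frac{1-e^{-\lambda q}}{1-e^{-\lambda}} .
\]
This function is increasing and maps $[0,1]$ onto $[0,1]$. Let $\phi$ be its inverse on $[0,1]$. We have $|\psi''|\le\lambda^2/(1-e^{-\lambda})\le2\lambda$. Hence $\psi(q)-q-\lambda q(1-q)$ is convex, and it vanishes at $0$ and $1$. Therefore
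\begin{equation}\label{eq:psi}
\psi(q)\le q+\lambda q(1-q),\qquad 0\le q\le1 .
\end{equation}
For $q>0$, let $b_s(q)=Q_s(\psi(q))\in[-H,\infty]$. Then
\begin{equation}\label{eq:galois}
b_s(q)\le y\iff q\le\phi(F_s(y)).
\end{equation}
For $q\in(0,1]$, define
\[
Y_{s,q}(r,s')=q-\phi\Big(F_{s'}\Big(\frac{b_s(q)-r}\gamma\Big)\Big).
\]
The function $e^{-\lambda\phi(w)}=1-(1-e^{-\lambda})w$ is affine in $w$, so it commutes with the mixture in \eqref{eq:mix}. Together with \eqref{eq:galois}, this gives
\begin{equation}\label{eq:mgf}
\E_s\,e^{\lambda Y_{s,q}(R,X)}=\exp\big(\lambda q-\lambda\phi(F_s(b_s(q)))\big)\le1 .
\end{equation}

\emph{Step 2: the good event.} Apply Lemma~\ref{lem:noise} to $Y_{s,q}$ for all $s$, all $q\in\{1/T,2/T,\dots,1\}$ and all $\lambda\in\{1,1/2,\dots,1/T\}$. Do the same for the reflected process. All the conclusions hold on an event $\mathcal E$ of probability at least $1-2ST^3e^{-\ell}=1-\delta$. The rest of the proof is deterministic on $\mathcal E$. In particular, the ladder may depend on the data.

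\emph{Step 3: propagation.} Fix a ladder with $1/\lambda\in[T]$, and set $h=\eta+\frac1{2m}+\frac1T$. We claim that for $k=0,\dots,K$,
\begin{equation}\label{eq:ind}
\theta_t(s,i)\le b_s(\tau_i+kh)+d_k\qquad\text{for all }s,i\text{ and all }t\in[t_k,T].
\end{equation}
For $k=0$, this follows from $\theta_t\le2H$, $b_s\ge-H$ and $d_0\ge3H$.

Assume \eqref{eq:ind} for some $k<K$, and fix $(s,i)$. If $\tau_i+(k+1)h>1$, the next bound is infinite. Otherwise, let $q$ be the largest multiple of $1/T$ not exceeding $\tau_i+(k+1)h$, and let $x=b_s(q)$. Then
\begin{equation}\label{eq:q}
q\ge\tau_i+kh+\eta+\frac1{2m},
\end{equation}
and \eqref{eq:ind} gives $\theta_{t_k}(s,i)\le x+d_k$.

Consider $t\in[t_k,T)$ with $s\in U_t$ and $\theta_t(s,i)>x+\gamma d_k$. Write $(r,s')=(R_t^s,X_t^s)$ and $y=(x-r)/\gamma$. By \eqref{eq:galois} and \eqref{eq:ind}, every $j$ with $\tau_j\le\phi(F_{s'}(y))-kh$ satisfies
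\[
r+\gamma\theta_t(s',j)\le r+\gamma(y+d_k)=x+\gamma d_k<\theta_t(s,i).
\]
For any $w\le1$, the fraction of indices $j$ with $\tau_j\le w$ is at least $w-\frac1{2m}$. Hence, by \eqref{eq:q},
\[
\xi_t(s,i)\le\tau_i+kh+\frac1{2m}-\phi(F_{s'}(y))\le Y_{s,q}(r,s')-\eta .
\]
Lemma~\ref{lem:one} now gives $\theta_t(s,i)\le x+d_{k+1}$ for all $t\in[t_{k+1},T]$. Since $x\le b_s(\tau_i+(k+1)h)$, the claim follows.

If $\tau_i+Kh\le1$, then \eqref{eq:psi} gives $\psi(\tau_i+Kh)\le\tau_i+\lambda\sigma_i^2+2Kh$. If $\tau_i+Kh>1$, the upper bound below is infinite. Using reflection for the lower bound, we obtain
\begin{equation}\label{eq:band}
Q_s(\tau_i-\lambda\sigma_i^2-2Kh)-d_K\le\theta_T(s,i)\le Q_s(\tau_i+\lambda\sigma_i^2+2Kh)+d_K .
\end{equation}

\emph{Step 4: ladders for the schedule \eqref{eq:steps}.} Suppose $n\ge1$. Let $\rho=e^{-L/K}$, so that $\rho\ge1-\frac1{2H}\ge\frac12$. For any $\lambda\in(0,1]$, set
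\begin{equation}\label{eq:exp-ladder}
t_k=\Big\lceil\frac{kT}K\Big\rceil,\qquad d_k=\frac{4H\ell\rho^k}\lambda,\qquad \eta=\frac{8\ell}{\lambda n}.
\end{equation}
Then $d_0\ge4H$, and $\rho^{k+1}\le\alpha_t\le\rho^k$ for $t_k\le t<t_{k+1}$. The first condition in \eqref{eq:ladder} holds because
\[
d_{k+1}-\gamma d_k=(\rho-\gamma)d_k\ge\frac{d_k}{2H}=\frac{2\ell\rho^k}\lambda .
\]
The second holds because $\eta n\rho^{k+1}\ge4\ell\rho^k/\lambda=(1-\gamma)d_k$. So \eqref{eq:exp-ladder} is a ladder for every $\lambda\in(0,1]$, with $d_K=4H\ell e^{-L}/\lambda$.

\emph{Step 5: the choice of $\lambda$.} We may assume $18\zeta<1$, since otherwise \eqref{eq:main} is vacuous. Then $18\ell\le n\le T$. For the given $i$, take $1/\lambda=\lceil\sigma_i/(4\sqrt\zeta)\rceil$. Since $\sigma_i\le\frac12$ and $\zeta\ge\ell/n$,
\[
\frac\ell\lambda\le\ell+\frac18\sqrt{\ell n}\le\frac12\sqrt{\ell T}.
\]
Thus $1/\lambda\in[T]$ and $d_K\le\Delta$. Finally, $K/T\le\zeta$, so
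\[
\lambda\sigma_i^2+2Kh\le\lambda\sigma_i^2+\frac{16\zeta}\lambda+2\zeta+\frac Km\le8\sigma_i\sqrt\zeta+18\zeta+\frac Km .
\]
Substituting into \eqref{eq:band} proves the theorem.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:W} and~\ref{cor:heavy}}

\begin{proof}[Proof of Corollary~\ref{cor:W}]
With $L=\log T$, we have $\Delta=2H\sqrt{\ell/T}\le2H\sqrt\zeta$. If $\zeta\le1$, then $\epsilon_i\le22\sqrt\zeta+K/m$, and Lemma~\ref{lem:unif} gives
\[
\Err_p(\theta_T)\le CH(\sqrt\zeta+K/m)^{1/p}.
\]
This also holds for $\zeta>1$, because $\Err_p(\theta_T)\le3H$ always. For the same reason we may assume $T\ge K$. Every phase then contains at least $\lfloor T/K\rfloor\ge T/(2K)$ times. Under synchronous sampling, this gives $\zeta\le2K^2\ell/T$.

For a trajectory we use \cite[Lemma 8]{LWCGC}. It states that, from any initial state, a path of length $t\ge Ct_{\rm mix}\log(4S/\delta')/\mu_{\min}$ visits every state at least $\mu_{\min}t/2$ times with probability at least $1-\delta'$. Apply it to each phase with $\delta'=\delta/K$. With probability at least $1-\delta$, we get $\zeta\le4K^2\ell/(\mu_{\min}T)$.
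\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
Clip all rewards to $[-B,B]$. By Markov's inequality, with probability at least $1-ST/B=1-\delta$ no observed reward is changed, and then the run is unchanged. After division by $B$, the clipped run satisfies the hypotheses of Theorem~\ref{thm:main}. So \eqref{eq:main} holds for the quantiles of the clipped return $\bar G$, with slack $B\Delta$.

Couple $G$ and $\bar G$ on one trajectory. One of the first $K$ rewards is clipped with probability at most $K/B$. Also, $\sum_{k\ge K}\gamma^k|R_k|$ exceeds $BH\gamma^K$ with probability at most $1/B$. Since $H\gamma^K\le He^{-2L}\le\Delta$,
\[
\PP(|G-\bar G|>B\Delta)\le(K+1)/B\le2K/T\le2\zeta .
\]
Passing from the quantiles of $\bar G$ to those of $G$ therefore costs at most $2\zeta$ in level and $B\Delta$ in value. The total slack is $2B\Delta=4H\sqrt{\ell/T}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:replay}}
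\begin{proof}
Let hats denote quantities of the process whose transition laws are the empirical laws of the stored samples. Given these samples, Corollary~\ref{cor:W} bounds $W_1(\nu_s^{\theta_T},\widehat\nu_s)$. It remains to show $W_1(\widehat\nu_s,\nu_s)\le CH\lambda$, where $\lambda=\sqrt{K\ell/N}$. We may assume $\lambda\le1$.

Define $\phi$, $b_s$ and $Y_{s,q}$ from the true process, as in Step 1. By \eqref{eq:mgf} and the Chernoff bound, with probability at least $1-2STe^{-\ell}\ge1-\delta$,
\[
\widehat\E_sY_{s,q}\le\frac\ell{\lambda N}\qquad\text{for all $s$ and all }q\in\{1/T,\dots,1\},
\]
and likewise after reflection. With $h=\ell/(\lambda N)+1/T$, we claim that
\[
\widehat F_s(x+2H\gamma^k)\ge\phi(F_s(x))-kh\qquad\text{for all }s,x\text{ and }k\ge0.
\]
For $k=0$, the right side is $0$ if $x<-H$, and the left side is $1$ otherwise. Assume the claim for $k$, and let $q=\lfloor T\phi(F_s(x))\rfloor/T$. If $q=0$, the claim for $k+1$ is trivial. Otherwise $b_s(q)\le x$, and \eqref{eq:mix} for the empirical process gives
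\begin{align*}
\widehat F_s(x+2H\gamma^{k+1})
&=\widehat\E_s\widehat F_X\Big(\frac{x-R}\gamma+2H\gamma^k\Big)\\
&\ge q-\widehat\E_sY_{s,q}-kh\ \ge\ \phi(F_s(x))-(k+1)h .
\end{align*}
This proves the claim.

Take $k=K$ and $d=2H\gamma^K\le2H/T^2$. By \eqref{eq:psi}, $\phi(w)\ge w-\lambda/4$. Also $Kh=\lambda+K/T\le\lambda+\lambda^2\le2\lambda$. Using reflection and right-continuity for the upper bound, we obtain
\[
F_s(x-d)-3\lambda\le\widehat F_s(x)\le F_s(x+d)+3\lambda .
\]
Integrating $|\widehat F_s-F_s|$ over $[-H,H]$ gives $W_1(\widehat\nu_s,\nu_s)\le6H\lambda+2d\le10H\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anytime}}
\begin{proof}[Proof of part (a)]
We use two processes on $\{s_0,s_1\}$. In both, every transition leads to $s_0$, and the reward at $s_0$ is $0$. The reward at $s_1$ is uniform on $[-\frac12,\frac12]$ in $\mathcal M_1$, and equals $1$ in $\mathcal M_2$. Suppose the claim fails. Then for every large $T$ there is an $m$ such that both processes satisfy
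\[
\E\,\Err_1(\theta_t)\le\varepsilon:=T^{-1/3}/40\qquad\text{for all }t\in[T,2T].
\]

\emph{The process $\mathcal M_1$ forces small steps.} Let $\bar\theta_t=\frac1m\sum_i\theta_t(s_1,i)$ and $R_t=R_t^{s_1}$. Let $D_t$ be the empirical CDF of the $m^2$ numbers $\theta_t(s_1,i)-\gamma\theta_t(s_0,j)$. Averaging the update over $i$ gives
\[
\bar\theta_{t+1}-\bar\theta_t=\alpha_t\big(D_t(R_t)-\tfrac12\big).
\]
For $t\in[T,2T]$, we have $\E|\bar\theta_t|\le\varepsilon$ and
\begin{align*}
\E\big|D_t(R_t)-\tfrac12-R_t\big|
&=\E\int_{-1/2}^{1/2}\big|D_t(x)-F_{s_1}(x)\big|\,dx\\
&\le\E\big[W_1(\nu^{\theta_t}_{s_1},\nu_{s_1})+\gamma W_1(\nu^{\theta_t}_{s_0},\nu_{s_0})\big]\le2\varepsilon .
\end{align*}
Let $I\subseteq[T,2T)$ be an interval of times. Set $A=\sum_{t\in I}\alpha_t$, $V=\sum_{t\in I}\alpha_t^2$ and $M=\sum_{t\in I}\alpha_tR_t$. Summing the increments over $I$ gives $\E|M|\le2\varepsilon(1+A)$. On the other hand, $\E M^2=V/12$ and $\E M^4\le3(\E M^2)^2$. By H\"older's inequality, $\E|M|\ge\sqrt V/6$. Therefore
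\begin{equation}\label{eq:VA}
\sqrt V\le12\varepsilon(1+A).
\end{equation}
For a single time, \eqref{eq:VA} gives $\alpha_t\le1$. We can thus split $[T,2T)$ into intervals with $1\le A<2$ and a remainder with $A<1$. For each of the former, $A/\sqrt{|I|}\le\sqrt V\le24\varepsilon A$, so $|I|\ge(24\varepsilon)^{-2}$. Hence, for all large $T$,
\[
\sum_{t=T}^{2T-1}\alpha_t\le1+2(24\varepsilon)^2T=1+0.72\,T^{1/3}.
\]
Sum this over dyadic intervals. Since $0.72/(2^{1/3}-1)<2.8$, every large power of two $T$ satisfies $\sum_{t<T}\alpha_t\le3T^{1/3}$.

\emph{The process $\mathcal M_2$ needs larger steps.} Fix such a $T$ and its $m$. A law on $m$ points is at $W_1$ distance at least $\int_0^\infty(1-2mr)_+\,dr=1/(4m)$ from the uniform law on a unit interval. So accuracy on $\mathcal M_1$ forces $m\ge10T^{1/3}$. Since $\xi_t(s_1,i)\le\tau_i$, we have $\theta_T(s_1,i)\le3T^{1/3}\tau_i$. This is at most $\frac12$ for a fraction of indices that is at least
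\[
\frac16T^{-1/3}-\frac1{2m}\ge\frac7{60}T^{-1/3}.
\]
In $\mathcal M_2$ the return from $s_1$ equals $1$. Thus $\Err_1(\theta_T)\ge\frac7{120}T^{-1/3}>\varepsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
The bound is trivial if $T<2K$. Otherwise let $n'=\lfloor T/(2K)\rfloor\ge T/(4K)$ and $a=T^{-2/3}$, and set
\[
t_k=T-(K-k)n',\quad \frac1\lambda=\lceil T^{1/3}\rceil,\quad d_k=3H\gamma^k+\frac{4Ha\ell}\lambda,\quad \eta=\frac{11\ell}{n'a}.
\]
For $t_0\le t<T$, we have $a\le\alpha_t\le2a$. Moreover, $d_{k+1}-\gamma d_k=4a\ell/\lambda$ and $(1-\gamma)d_k\le11\ell$. So this is a ladder, with $\eta\le44K\ell T^{-1/3}$ and $d_K\le11H\ell T^{-1/3}$. The result follows from \eqref{eq:band} and Lemma~\ref{lem:unif}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Say that an array $\beta\ge0$ \emph{has margin} $\kappa>0$ if, for all $s$ and $i$,
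\begin{equation}\label{eq:barrier}
\begin{aligned}
\PP\big(Z_s(\theta^\star+\beta)\le(\theta^\star+\beta)(s,i)\big)&\ge\tau_i+\kappa,\\
\PP\big(Z_s(\theta^\star-\beta)<(\theta^\star-\beta)(s,i)\big)&\le\tau_i-\kappa .
\end{aligned}
\end{equation}
We first show that if $\beta$ has margin $\kappa$ and $n\ge10\ell/\kappa^2$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:sandwich}
|\theta_T(s,i)-\theta^\star(s,i)|\le\beta(s,i)+4H\ell e^{-L}/\kappa\qquad\text{for all }s,i.
\end{equation}
Taking $i=m$ in \eqref{eq:barrier} shows $\kappa\le1/(2m)$, so $m\le n\le T$. Use the ladder \eqref{eq:exp-ladder} with $\lambda=\kappa$. It is deterministic under synchronous sampling, and $\eta\le0.8\kappa$. Let $b=\theta^\star+\beta$ and
\[
Y_{s,i}(r,s')=\tau_i+\eta-\frac1m\sum_j\ind\{r+\gamma b(s',j)\le b(s,i)\}.
\]
By Hoeffding's lemma and \eqref{eq:barrier},
\[
\E_se^{\lambda Y_{s,i}}\le\exp\big(\lambda(\eta-\kappa)+\lambda^2/8\big)\le1.
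\]
Apply Lemma~\ref{lem:noise} to all these functions and their reflected versions. The failure probability is at most $2SmTe^{-\ell}\le\delta$.

We have $\theta_t\le b+d_0$ at all times. Suppose $\theta_t\le b+d_k$ for all $t\in[t_k,T]$. At such a time, $\theta_t(s,i)>b(s,i)+\gamma d_k$ implies $\xi_t(s,i)\le Y_{s,i}(R_t^s,X_t^s)-\eta$. Lemma~\ref{lem:one}, with $x=b(s,i)$, gives $\theta_t\le b+d_{k+1}$ on $[t_{k+1},T]$. Induction and reflection prove \eqref{eq:sandwich}.

(a) The array $\beta=0$ has margin $\kappa$. Since $K\le3HL=\kappa^2T/(20\ell)$, we have $n\ge T/(2K)\ge10\ell/\kappa^2$. Now apply \eqref{eq:sandwich}.

(b) We may assume $T\ge K$, after enlarging $C_{\mathcal M}$. Let $\kappa=\sqrt{10\ell/n}\le\sqrt{20K\ell/T}$, and take $m_0$ and $c_1$ from Lemma~\ref{lem:smooth}. If $\kappa m\le c_1$, that lemma and \eqref{eq:sandwich} bound the error by $4H^2\kappa+2H\sqrt{\ell/T}$. Otherwise $1/m<\kappa/c_1$. In this case we combine Corollary~\ref{cor:W} with the bound
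\begin{equation}\label{eq:approx}
\Err_1(\theta^\star)\le H^2/(2m),
\end{equation}
which holds for rewards in $[0,1]$ \cite[Proposition 19]{R24a}. The error is then at most $CHK(\sqrt{\ell/T}+\kappa/c_1)$. Since $K\le3H\log T$, both cases give the stated bound.
\end{proof}

\subsection{Technical Lemmas}
In Lemmas~\ref{lem:bounded}--\ref{lem:one}, the step sizes are deterministic, nonincreasing and in $(0,1]$.

\begin{lemma}[Bounded iterates; see also \cite{CLPZb}]\label{lem:bounded}
For all $t$, $\|\theta_t\|_\infty\le2H$.
\end{lemma}
\begin{proof}
Suppose this holds at time $t$. Every target then has absolute value at most $1+2\gamma H=2H-1$. So an estimate above $2H-1$ cannot increase, and one below $-(2H-1)$ cannot decrease. No estimate moves by more than $1$.
\end{proof}

\begin{lemma}[Noise on all time intervals]\label{lem:noise}
Fix $s$, $\lambda>0$ and a bounded measurable function $Y$ with $\E_se^{\lambda Y(R,X)}\le1$. Let $Y_t=Y(R_t^s,X_t^s)$ if $s\in U_t$, and $Y_t=0$ otherwise. With probability at least $1-Te^{-\ell}$,
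\begin{equation}\label{eq:noise}
\sum_{t=u}^{v-1}\alpha_tY_t\le\frac{\alpha_u\ell}\lambda\qquad\text{for all }0\le u<v\le T .
\end{equation}
\end{lemma}
\begin{proof}
Fix $u$. For $t\ge u$, we have $\alpha_t/\alpha_u\le1$, so Jensen's inequality gives $\E[e^{\lambda\alpha_tY_t/\alpha_u}\mid\mathcal F_t]\le1$. Thus $\exp\big(\frac\lambda{\alpha_u}\sum_{t=u}^{v-1}\alpha_tY_t\big)$ is a nonnegative supermartingale in $v$ that starts at $1$. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Take a union bound over $u$.
\end{proof}

\begin{lemma}[One estimate, one phase]\label{lem:one}
Fix a ladder, $k<K$, a pair $(s,i)$ and $x\in\mathbb R$. Let $(Y_t)$ satisfy \eqref{eq:noise} and vanish when $s\notin U_t$. Suppose that $\theta_{t_k}(s,i)\le x+d_k$, and that $\xi_t(s,i)\le Y_t-\eta$ for every $t\in[t_k,T)$ with $s\in U_t$ and $\theta_t(s,i)>x+\gamma d_k$. Then $\theta_v(s,i)\le x+d_{k+1}$ for all $v\in[t_{k+1},T]$.
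\end{lemma}
\begin{proof}
Let $z=x+\gamma d_k$. If $\theta_t(s,i)>z$ for all $t\in[t_k,v)$, then \eqref{eq:noise} and \eqref{eq:ladder} give
\[
\theta_v(s,i)\le x+d_k+\frac{\alpha_{t_k}\ell}\lambda-(1-\gamma)d_k=z+\frac{\alpha_{t_k}\ell}\lambda .
\]
Otherwise, let $u$ be the last time in $[t_k,v)$ with $\theta_u(s,i)\le z$. Then
\[
\theta_v(s,i)\le z+\alpha_u+\sum_{t=u+1}^{v-1}\alpha_tY_t\le z+\alpha_{t_k}\Big(1+\frac\ell\lambda\Big).
\]
Since $\ell/\lambda\ge1$, both bounds are at most $z+2\alpha_{t_k}\ell/\lambda\le x+d_{k+1}$.
\end{proof}

\begin{lemma}[From levels to Wasserstein distance]\label{lem:unif}
Suppose $\|\theta\|_\infty\le2H$ and $Q_s(\tau_i-\epsilon)-d\le\theta(s,i)\le Q_s(\tau_i+\epsilon)+d$ for all $s$ and $i$, where $\epsilon,d\ge0$. Then $\Err_p(\theta)\le d+4H(2\epsilon+1/m)^{1/p}$.
\end{lemma}
\begin{proof}
We couple through one auxiliary uniform variable $U$, as in \cite{AZTK}. Let $\bar Q$ be $Q_s$ clipped to $[-2H,2H]$, let $\epsilon'=\epsilon+1/(2m)$, and let $D(w)=\bar Q(w+\epsilon')-\bar Q(w-\epsilon')$. The index $i=\lceil mU\rceil$ is uniform on $[m]$, and $|\tau_i-U|\le1/(2m)$. Hence $|\theta(s,i)-Q_s(U)|\le d+D(U)$. Since $0\le D\le4H$ and $\int_{\mathbb R}D=8H\epsilon'$, we get $\E D(U)^p\le2\epsilon'(4H)^p$.
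\end{proof}

\begin{lemma}[Margins from densities]\label{lem:smooth}
Under Assumption~\ref{ass:dens}, there are $m_0$ and $c_1>0$, depending only on $\mathcal M$, with the following property. For $m\ge m_0$ and $0<\kappa\le c_1/m$, some array $\beta\ge0$ satisfies \eqref{eq:barrier} and
\[
\|\beta\|_1:=\max_s\frac1m\sum_i|\beta(s,i)|\le4H^2\kappa .
\]
\end{lemma}
\begin{proof}
Index the mixture components by $k$. At state $s$, component $k$ has weight $w_{s,k}$, next state $s_k$, and reward density $p_k$, extended by zero outside $[0,1]$. By Assumption~\ref{ass:dens}, there are $c_0>0$ and $x_0\in(0,\frac12)$ such that $p_k(z)\ge c_0p_k(y)$ whenever $y\le z\le x_0$ or $y\ge z\ge1-x_0$.

Let $\Phi_s$ be the CDF of $Z_s(\theta^\star)$. Its density is
\[
g_s(x)=\sum_kw_{s,k}\int p_k(x-\gamma y)\,\nu_{s_k}^{\theta^\star}(dy),
\]
and $\Phi_s(\theta^\star(s,i))=\tau_i$. Since $0\le\theta^\star\le H$, this density is supported on $[0,H]$ and satisfies
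\begin{equation}\label{eq:mono}
g_s(z)\ge c_0g_s(y)\qquad\text{if }y\le z\le x_0\text{ or }y\ge z\ge H-x_0 .
\end{equation}
The same formula with $\nu_{s_k}$ in place of $\nu_{s_k}^{\theta^\star}$ gives a density $f_s$ of $\nu_s$. The return laws are atomless and have support $[0,H]$, so $f_s$ is continuous, and it is positive on $(0,H)$. By \eqref{eq:approx}, $\nu_s^{\theta^\star}\to\nu_s$ weakly as $m\to\infty$, and hence the CDFs converge uniformly. Each $p_k$ is a uniform limit of step functions, so $g_s\to f_s$ uniformly.

\emph{Step 1: reciprocal densities.} Let $I_{s,i}$ be the closed interval between the quantiles of $\Phi_s$ at the levels $\tau_i\pm\frac1{4m}$. Define
\[
g_{s,i}=\inf_{I_{s,i}}g_s,\qquad \omega_s=\sum_i\frac{\delta_{\theta^\star(s,i)}}{m\,g_{s,i}} .
\]
We show that for large $m$ all $g_{s,i}$ are positive, and that $\omega_s$ converges weakly to Lebesgue measure on $[0,H]$. Fix $x\in(0,x_0/2)$.

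For indices with $\theta^\star(s,i)\in[x,H-x]$, the intervals $I_{s,i}$ shrink uniformly, so $g_{s,i}/f_s(\theta^\star(s,i))\to1$ uniformly. Since $\nu_s^{\theta^\star}\to\nu_s$, the restriction of $\omega_s$ to $[x,H-x]$ converges to Lebesgue measure there.

For indices with $\theta^\star(s,i)<x$, we have $I_{s,i}\subseteq[0,2x]$ once $m$ is large. Let $J_i\subseteq[0,x]$ be the interval between the quantiles at the levels $\tau_i-\frac1{2m}$ and $\tau_i-\frac1{4m}$, where the quantile at level $0$ is taken to be $0$. It has mass $\frac1{4m}$ and lies to the left of $I_{s,i}$. So \eqref{eq:mono} gives $\frac1{4m}\le|J_i|\,g_{s,i}/c_0$. The intervals $J_i$ do not overlap, and therefore $\omega_s([0,x))\le4x/c_0$. The interval $(H-x,H]$ is handled symmetrically. Letting $x\to0$ proves the convergence.

\emph{Step 2: a contraction.} Let $\bar\gamma=(1+\gamma)/2$. Choose $r_0>0$ and continuous, compactly supported functions $\bar p_k$ such that $\gamma\int\bar p_k<\bar\gamma$ and $\bar p_k(z)\ge p_k(y)$ whenever $|z-y|\le r_0$. The translates of $\bar p_k$ are uniformly bounded and equicontinuous. By Step 1, there is $m_0$ such that for all $m\ge m_0$, $s$ and $k$,
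\[
\omega_s([0,H])\le2H,\qquad\gamma\sup_y\int\bar p_k(z-y)\,\omega_s(dz)\le\bar\gamma .
\]
Define the nonnegative linear map
\[
(\Lambda\beta)(s,i)=\frac\gamma{g_{s,i}}\sum_kw_{s,k}\,\frac1m\sum_j\bar p_k\big(\theta^\star(s,i)-\gamma\theta^\star(s_k,j)\big)\,\beta(s_k,j).
\]
Summing over $i$ first shows $\|\Lambda\beta\|_1\le\bar\gamma\|\beta\|_1$. Hence the equation
\begin{equation}\label{eq:beta}
\beta(s,i)=\kappa/g_{s,i}+(\Lambda\beta)(s,i)
\end{equation}
has a nonnegative solution, and $\|\beta\|_1\le2H\kappa/(1-\bar\gamma)=4H^2\kappa$.

\emph{Step 3: the margin.} Let $C_1=1+4H^2\max_k\|\bar p_k\|_\infty$. Equation~\eqref{eq:beta} gives $g_{s,i}\beta(s,i)\le C_1\kappa$. Since $1/g_{s,i}\le2Hm$, it follows that $\|\beta\|_\infty\le2HC_1\kappa m$. Choose $c_1$ so small that $\kappa m\le c_1$ implies $C_1\kappa\le\frac1{4m}$ and $\|\beta\|_\infty\le r_0$.

Let $z=(\theta^\star+\beta)(s,i)$. By the definition of $g_{s,i}$,
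\[
\Phi_s(z)-\tau_i\ge\min\Big\{\frac1{4m},\,g_{s,i}\beta(s,i)\Big\}=g_{s,i}\beta(s,i).
\]
Now replace $Z_s(\theta^\star)$ by $Z_s(\theta^\star+\beta)$. In component $(k,j)$, the CDF at $z$ falls by the integral of $p_k$ over an interval of length $\gamma\beta(s_k,j)$. That interval lies within $r_0$ of $\theta^\star(s,i)-\gamma\theta^\star(s_k,j)$. So the total decrease is at most $g_{s,i}(\Lambda\beta)(s,i)$. By \eqref{eq:beta}, the new CDF at $z$ is at least $\tau_i+\kappa$. This is the first inequality in \eqref{eq:barrier}. The same computation at $(\theta^\star-\beta)(s,i)$, with the signs reversed, gives the second.
\end{proof}

\end{document}
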